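# Learning Almost Every Deep Sigmoid Network from Exact Values at Discrete Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of exactly labelled examples needed to learn a fully connected sigmoid network of any depth. The bounds hold for all target weights outside a set of measure zero. They apply to every hypothesis of the same architecture that fits the examples, however large its weights. For a network with $W$ weights and inputs from $\{-D,\ldots,D\}^n$, the sets on which hypotheses differ from the target have VC-dimension $O(W\log(WD))$. This is the order that Bartlett and Williamson obtained for two layers. If the second layer is at least as wide as the first, the bound is $O(W)$, on any given finite set of real inputs. In that case, almost every network is determined up to symmetry by its values on $\{0,1\}^n$ as soon as $2^n>6W$. The best earlier bound we know of for deep networks and arbitrary input distributions is the $O(W^4)$ bound on the pseudodimension.

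&nbsp;

It is natural to expect that a neural network with $W$ weights can be learned from a number of examples roughly proportional to $W$. Guarantees that hold for all input distributions are usually derived from the *Vapnik-Chervonenkis dimension* [BEHW89] or, for real-valued functions, the *pseudodimension* [Hau92]. Bartlett and Williamson [BW96] confirmed the expectation for two-layer sigmoid networks with inputs from $\{-D,\ldots,D\}^n$, showing that both dimensions are $O(W\log(WD))$. Their proof makes the output a rational function of transformed parameters. It does not extend to a second hidden layer, because the inputs to that layer are not integers.

For deeper networks with $U$ units, Karpinski and Macintyre [KM97] proved a bound of $O(W^2U^2)$. Koiran and Sontag [KS97] exhibited sigmoid architectures with VC-dimension $\Omega(W^2)$, so these dimensions cannot give a nearly linear bound in general. More is known when the labels are exact and the inputs vary continuously. Sussmann [Sus92], Fefferman [Fef94], and Vlačić and Bölcskei [VB21] showed that a nondegenerate network is determined by the function it computes. Sontag [Son02] showed that $2W+1$ generic inputs determine that function, and Grohs and Trödler [GT26] have recently studied stable recovery from samples. These results use analyticity in the input. They do not apply to a prescribed finite set of inputs, such as the set of binary vectors.

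In this paper, we prove nearly linear bounds for networks of every depth on such sets. We make two assumptions that are not made in [BW96]. The labels are the exact real outputs of a target network with the same architecture as the hypothesis, and a set of targets of measure zero is excluded. Our results therefore do not bound the pseudodimension itself. They show that, under these assumptions, a hypothesis that agrees with the target at more than a linear number of points must contain a copy of the target's upper layers.

The standard sigmoid satisfies $1/(1+e^{-u})=(1+\tanh(u/2))/2$. An invertible linear change of weights thus converts a standard sigmoid network into a tanh network, and we work with the latter.

**Definition 1** *A sigmoid network with $n$ inputs and $L\ge2$ layers, of widths $k_1,\ldots,k_L$ with $k_L=1$, computes the net inputs*

$$u^1_g=w^1_{g0}+\sum_{h=1}^{n}w^1_{gh}x_h,\qquad u^\ell_g=w^\ell_{g0}+\sum_{h=1}^{k_{\ell-1}}w^\ell_{gh}\tanh u^{\ell-1}_h\quad(2\le\ell\le L),$$

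*where $1\le g\le k_\ell$. Its output is $f(\theta,x)=u^L_1$, where $\theta\in\mathbb R^W$ lists all the weights. The $w^\ell_{gh}$, including the biases $w^\ell_{g0}$, are the weights of layer $\ell$. Layers $1,\ldots,L-1$ are hidden.*

*Two weight vectors are equivalent if one is obtained from the other by permuting the units within hidden layers and by negating all weights into and out of some hidden units.*

Equivalent weight vectors compute the same function. For a target $\theta$ and a set $X\subseteq\mathbb R^n$, the class of *error sets* is

$$\mathcal E(\theta,X)=\bigl\{\{x\in X: f(\theta',x)\ne f(\theta,x)\}:\theta'\in\mathbb R^W\bigr\}.$$

Its VC-dimension is the size of the largest $Z\subseteq X$ such that every subset of $Z$ is the intersection of $Z$ with an error set.

Let $\mu$ be a distribution on $\mathbb R^n$ and let $0<\epsilon,\delta<1/2$. We say that *$m$ examples suffice* for $\theta$ and $\mu$ if the following holds with probability at least $1-\delta$ over $m$ independent points drawn from $\mu$: every $\theta'$ that agrees with $\theta$ at these points satisfies $\mu\{x:f(\theta',x)\neq f(\theta,x)\}\le\epsilon$. "Almost every" refers to Lebesgue measure, and all implied constants are absolute.

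**Theorem 2** *Let $X\subseteq\mathbb R^n$ be finite. For almost every $\theta$, the following holds for every $\theta'\in\mathbb R^W$, with $A=\{x\in X:f(\theta',x)=f(\theta,x)\}$.*

*(a) If $|A|>3W$, there are a weight vector $\theta''$ equivalent to $\theta'$ and a set $G\subseteq A$ with $|A\setminus G|\le3W$, such that $\theta''$ and $\theta$ have the same weights in layers $3,\ldots,L$ and the same net inputs in layer 2 at every point of $G$.*

*(b) If $k_2\ge k_1$ and $|A|>6W$, then $\theta''$ can be chosen so that, in addition, $\theta''$ and $\theta$ have the same weights in layer 2 and the same net inputs in layer 1 on $G$. In particular, the two networks agree on the whole affine hull of $G$.*

**Corollary 3** *(i) Let $X=\{-D,\ldots,D\}^n$ with $D\geq 1$. For almost every $\theta$, $\mathrm{VCdim}\,\mathcal E(\theta,X)=O(W\log(WD))$, and for every distribution on $X$,*

$$m=O\left(\frac1\epsilon\left(W\log(WD)\log\frac1\epsilon+\log\frac1\delta\right)\right)$$

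*examples suffice.*

*(ii) Let $k_2\ge k_1$. For every finite $X\subseteq\mathbb R^n$ and almost every $\theta$, $\mathrm{VCdim}\,\mathcal E(\theta,X)=O(W)$. For every distribution on $\mathbb R^n$ and almost every $\theta$,*

$$m=O\left(\frac1\epsilon\left(W\log\frac1\epsilon+\log\frac1\delta\right)\right)$$

*examples suffice.*

*(iii) Let $k_2\ge k_1$, and let $X$ be $\{0,1\}^n$ or $\{-D,\ldots,D\}^n$, with $|X|>6W$. For almost every $\theta$, every $\theta'$ that agrees with $\theta$ on $X$ is equivalent to $\theta$.*

The proof of Theorem 2 uses analyticity in the weights. For almost every target, a hypothesis that agrees with it on a finite set can be moved along with it, so the agreements become identities between analytic functions. A theorem of Ax [Ax71] shows that the terms of these identities cancel in pairs, apart from terms whose net inputs lie in a certain rational vector space. We show that this space is generated by the weights, the first layer, and the net inputs at no more than $W$ points. There is enough freedom in the choice of these points to force the space to be small.

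We begin with two facts about linear independence. The first is due to Sussmann [Sus92].

**Lemma 4** *(a) Suppose the pairs $(r_i,\lambda_i)\in\mathbb R^s\times\mathbb R$ are distinct up to sign and all $r_i\ne0$. Then the functions $1$ and $\tanh(r_i\cdot t+\lambda_i)$ of $t\in\mathbb R^s$ are linearly independent.*

*(b) For finite $S\subseteq\mathbb R^n$, the following functions of the weights are linearly independent over $\mathbb R$: the constant $1$, the $W$ weights, and the net inputs $u^\ell_g(x)$ with $2\le\ell<L$ and $x\in S$.*

**Proof** (a) Restricting to a generic line through the origin, we may assume $s=1$. Changing signs, we may assume all $r_i>0$. Among the terms that occur in a relation, take one with $r_i$ largest. No other term shares its pole at $(-\lambda_i+\pi\sqrt{-1}/2)/r_i$, which is a contradiction.

(b) By induction on the layer, the net inputs of any one unit at distinct points are distinct functions of the weights. Varying the bias of that unit and applying (a), we see that $1$ and the outputs of the unit at the points of $S$ are linearly independent.

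Now suppose a relation involves a net input. Let $\ell$ be the highest layer involved, and let $c_{x,g}$ be the coefficient of $u^\ell_g(x)$. Differentiation with respect to $w^\ell_{g1}$ shows that $\sum_xc_{x,g}\tanh u^{\ell-1}_1(x)$ is constant. Hence all $c_{x,g}$ vanish, a contradiction. The remaining functions are clearly independent. □

For finite $S$, define $F_S(\theta)=(f(\theta,x))_{x\in S}$, and let $\rho(S)\le W$ be the maximum rank of its Jacobian. This is the rank of the corresponding rows over the field of meromorphic functions, so $\rho$ is the rank function of a matroid. A *basis* of $S$ is a subset $B$ with $|B|=\rho(B)=\rho(S)$.

**Lemma 5** *Let $S$ be finite and nonempty, and write $\rho=\rho(S)$. For almost every $\theta$, and every $\theta'$ with $F_S(\theta')=F_S(\theta)$, there are an open ball $\mathcal N$ around $\theta$ and an analytic map $\phi:\mathcal N\to\mathbb R^W$ with the following properties.*

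1. *$\phi(\theta)=\theta'$, and $F_S\circ\phi=F_S$ on $\mathcal N$.*
2. *A set of $W-\rho$ coordinates of $\phi$ are constant.*
3. *For every basis $B$ of $S$, the Jacobian of $F_B$ with respect to the other $\rho$ coordinates is invertible at $\theta'$.*

**Proof** Fix a basis $B_0$. Cover the set of regular points of $F_{B_0}$ by countably many open sets $V$ with the following property: $F_{B_0}$, together with some $W-\rho$ of the coordinates, is an analytic diffeomorphism from $V$ onto a product $I_V\times J_V$ of balls. Since the Jacobian of $F_S$ has rank at most $\rho$, we have $F_S=H_V\circ F_{B_0}$ on $V$, for an analytic map $H_V$ on $I_V$.

Discard $\theta$ in each of the following cases.

- It is a critical point of $F_B$ for some basis $B$.
- $F_{B_0}(\theta)$ is a critical value of $F_{B_0}$.
- For some $V$, the map $F_S-H_V\circ F_{B_0}$ vanishes at $\theta$, but not identically on the component of $F_{B_0}^{-1}(I_V)$ containing $\theta$.

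The discarded set has measure zero. This follows from Sard's theorem and the fact that a nonzero analytic function on a connected open set vanishes only on a null set.

For any remaining $\theta$, the point $\theta'$ lies in some $V$. Then $F_S=H_V\circ F_{B_0}$ holds at $\theta$, and hence near $\theta$. Let $\phi(\vartheta)$ be the point of $V$ whose $I_V$ component is $F_{B_0}(\vartheta)$ and whose $J_V$ component is that of $\theta'$. This gives properties 1 and 2. Property 3 follows by differentiating $F_B\circ\phi=F_B$ at $\theta$, where the right side has rank $\rho$. □

For the next two lemmas, fix $S$, $\mathcal N$ and $\phi$ as in Lemma 5. We regard the weights and net inputs of both networks as real analytic functions of $\vartheta\in\mathcal N$. The *target* has weights $\vartheta$, and the *hypothesis* has weights $\phi(\vartheta)$. Equalities between these functions are identities on $\mathcal N$, and all fields are subfields of the field of quotients of analytic functions on $\mathcal N$.

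Let $\Lambda_1$ be the $\mathbb Q$-vector space spanned by the real constants, the weights of both networks, and their first layer net inputs at the points of $S$. Call a $\mathbb Q$-vector space $\Lambda\supseteq\Lambda_1$ of analytic functions *admissible* if $d(\Lambda)=\dim_{\mathbb Q}(\Lambda/\mathbb R)$ is finite. Let $K(\Lambda)$ be the field generated by all $v$ and $e^v$ with $v\in\Lambda$.

Theorem 3 in [Ax71] implies that, if analytic functions $v_1,\ldots,v_r$ on $\mathcal N$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb R}\mathbb R(v_1,\ldots,v_r,e^{v_1},\ldots,e^{v_r})\ge r+\operatorname{rank}(\partial v_i/\partial\vartheta_j).$$

An admissible space contains all the coordinates $\vartheta_j$, so

$$\operatorname{trdeg}_{\mathbb R}K(\Lambda)\ge d(\Lambda)+W.\tag{1}$$

Call $\Lambda$ *tight* if equality holds. The use of a smallest tight space below follows the use of hulls in the theory of exponential fields; see [Kir10].

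**Lemma 6** *Let $\Lambda$ be tight, and let $v_1,\ldots,v_p$ be hidden net inputs of either network at a point $x\in S$. Suppose that $c_0+\sum_ic_i\tanh v_i=0$, with all $c_i\in K(\Lambda)$. Then for every $v\notin\Lambda$,*

$$\sum_{i:\,v_i=v}c_i-\sum_{i:\,v_i=-v}c_i=0.$$

**Proof** Let $\Lambda_x$ be spanned by $\Lambda$ and all hidden net inputs of both networks at $x$. Choose a basis $t=(t_1,\ldots,t_s)$ of $\Lambda_x$ modulo $\Lambda$. Scale it so that each of these net inputs has the form $r\cdot t+\lambda$, with $r\in\mathbb Z^s$ and $\lambda\in\Lambda$.

The field $K'=K(\Lambda)(e^{t_1},\ldots,e^{t_s})$ contains the outputs of all hidden units at $x$. It therefore contains their net inputs, and hence all of $\Lambda_x$. It follows that $K(\Lambda_x)$ is algebraic over $K'$. Applying (1) to $\Lambda_x$ and using the tightness of $\Lambda$, we find that $e^{t_1},\ldots,e^{t_s}$ are algebraically independent over $K(\Lambda)$.

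Write $v_i=r_i\cdot t+\lambda_i$. The given relation is an identity of rational functions in the $e^{t_j}$ over $K(\Lambda)$. So it remains true when $t$ is replaced by a vector of independent real variables. Evaluate the $c_i$ and $\lambda_i$ at a point of $\mathcal N$ where the $c_i$ are defined and no new equality $\lambda_i=\pm\lambda_j$ occurs. Since $r_i\ne0$ exactly when $v_i\notin\Lambda$, Lemma 4(a) gives the conclusion at that point. Such points are dense. □

**Lemma 7** *Let $B$ be a basis of $S$. Let $\Lambda$ be an admissible space that either is tight or contains all hidden net inputs of both networks at the points of $B$. Let $\Lambda'$ be spanned by $\Lambda_1$ and those hidden net inputs at points of $B$ that lie in $\Lambda$. Then $\Lambda'$ is tight.*

**Proof** The $\mathbb R$-linear derivations of $K(\Lambda')$ form a vector space over $K(\Lambda')$ of dimension $\operatorname{trdeg}_{\mathbb R}K(\Lambda')$. Consider those derivations $\partial$ that satisfy

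$$\partial e^v=e^v\,\partial v\quad(v\in\Lambda'),\qquad \partial\vartheta_j=0\quad(1\le j\le W).$$

The first condition need only be imposed on a basis of $\Lambda'$ modulo constants, so these are $d(\Lambda')+W$ linear conditions. By (1), it suffices to show that they force $\partial=0$.

Fix $x\in B$. For each net input $u$ at $x$, in either network, let $\dot u$ be the result of applying the chain rule formally. That is, $\dot u=\partial u$ in layer 1, and

$$\dot u^\ell_g=\partial w^\ell_{g0}+\sum_h\Bigl(\partial w^\ell_{gh}\,\tanh u^{\ell-1}_h+w^\ell_{gh}\,(1-\tanh^2u^{\ell-1}_h)\,\dot u^{\ell-1}_h\Bigr).$$

This is defined even if $u\notin K(\Lambda')$. We prove two claims by induction on the layer.

(A) If a hidden net input $u$ lies in $\Lambda$, then $\dot u=\partial u$.

(B) If two net inputs in the same layer, from either network, satisfy $u=\pm u'$, then $\dot u=\pm\dot u'$ with the same sign.

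Both are clear in layer 1. In a higher layer, put $z=u$ for (A), and $z=u\mp u'=0$ for (B), and define $\dot z$ correspondingly. In either case $z\in\Lambda'$, and

$$z=c_0+\sum_ic_i\tanh v_i,\tag{2}$$

where the $c_i$ lie in $\Lambda_1$ and the $v_i$ are net inputs in the previous layer.

Group the terms with $v_i\notin\Lambda$ according to the value of $v_i$ up to sign. If there are any such terms, then $\Lambda$ is tight, and by Lemma 6 the signed sum of the coefficients in each group is zero. So each group contributes nothing to $z$. It also contributes nothing to $\dot z$, because the signed sum of the $\partial c_i$ is zero and (B) holds in the previous layer. What remains of (2) is an identity in $K(\Lambda')$. Applying $\partial$ to it and using (A) in the previous layer gives $\dot z=\partial z$. This proves both claims.

The two networks have the same output at each $x\in B$, and $\dot u=0$ throughout the target. So (B) for layer $L$ gives

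$$\sum_j\frac{\partial f}{\partial\theta_j}(\phi,x)\,\partial\phi_j=0\qquad(x\in B).$$

By properties 2 and 3 of Lemma 5, $\partial\phi_j=0$ for every $j$. Hence all $\dot u$ vanish, and (A) shows that $\partial$ vanishes on $\Lambda'$. It therefore vanishes on $K(\Lambda')$. □

**Proof of Theorem 2(a)** For $L=2$ we may take $G=A$, so assume $L\ge3$. Discard the null sets given by Lemma 5 for all nonempty subsets of $X$.

Choose $S\subseteq A$ to maximize $|S|-3\rho(S)$, and write $\rho=\rho(S)$. Comparing $S$ with $A$ and with its own subsets gives

$$|A\setminus S|\le3(W-\rho),\qquad \rho-\rho(T)\le|S\setminus T|/3\quad(T\subseteq S).\tag{3}$$

(The second inequality is the condition for packing three bases of a matroid [Edm65].) Since $|A|>3W$, the set $S$ is nonempty. Take $\phi$ from Lemma 5.

By Lemma 7 there is a tight space. Let $\Lambda$ be one with $d(\Lambda)$ minimal. For $x\in S$, let $n_x$ be the number of target units in layers $2,\ldots,L-1$ whose net input at $x$ lies in $\Lambda$. Define $n'_x$ in the same way for the hypothesis. Call a hidden unit *free* at $x$ if its net input does not lie in $\Lambda$.

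We first show that

$$n'_x\le n_x.\tag{4}$$

The net inputs within a layer of the target are distinct up to sign, and its weights are nonzero functions. So Lemma 6 has two consequences.

- If a target unit in layer $\ell<L-1$ is free, then every target unit in layer $\ell+1$ is free. Otherwise the equation defining a net input in layer $\ell+1$ would contradict the lemma.
- Suppose a target net input in layer $\ell+1$ equals, up to sign, a hypothesis net input in that layer. Then the net input of each free target unit in layer $\ell$ equals, up to sign, a hypothesis net input in layer $\ell$.

Starting from the equality of the outputs and descending, we match every free target unit with a hypothesis unit in the same layer. These hypothesis units are free and distinct. The two networks have the same widths, so (4) follows.

Next we bound $N=\sum_{x\in S}n_x$. Construct a basis $B$ of $S$ greedily, taking the points in increasing order of $n_x$. For $T_j=\{x\in S:n_x\le j\}$ we have $|B\cap T_j|=\rho(T_j)$. By (3), $|B\setminus T_j|\le|S\setminus T_j|/3$. Summing over $j\ge0$ gives

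$$\sum_{x\in B}n_x\le N/3.$$

By Lemma 7 and the minimality of $\Lambda$, the space $\Lambda$ is spanned by $\Lambda_1$ and those net inputs at points of $B$ that it contains. The real span of $\Lambda_1$ has dimension at most $1+W+\rho$. This is because first layer net inputs are real linear combinations of weights, and at most $\rho$ coordinates of $\phi$ are nonconstant. So by (4), the real span of $\Lambda$ has dimension at most

$$1+W+\rho+\sum_{x\in B}(n_x+n'_x)\le1+W+\rho+2N/3.$$

By Lemma 4(b), this dimension is at least $1+W+N$. Hence $N\le3\rho$. Put $G=\{x\in S:n_x=0\}$. Then (3) gives $|A\setminus G|\le3W$, and in particular $G$ is nonempty.

Let $x\in G$. In each of the layers $2,\ldots,L-1$, the matching above is a bijection. Permute and negate the hypothesis units in these layers so that corresponding net inputs at $x$ are equal. Apply Lemma 6 to the equality of corresponding net inputs in layers $3,\ldots,L$. It shows that the weights multiplying the outputs of the previous layer are equal, and the biases must then be equal too.

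The permutations and signs do not depend on $x$. Indeed, the weights into any one target unit are nonzero and distinct up to sign, so the equality of weights determines these choices, layer by layer from the output down.

We have thus replaced $\phi$ by an equivalent map that has the target's weights in layers $3,\ldots,L$ and the target's second layer net inputs on $G$, identically on $\mathcal N$. Evaluating at $\theta$ completes the proof. □

This argument does not reach the first layer, whose net inputs at different points satisfy many linear relations. There we use a tangent space argument, like the proof of the generalized trisecant lemma in algebraic geometry (see [CC02]).

Regard functions on a finite set $G$ as vectors in $\mathbb R^G$, multiplied coordinatewise. Let $\mathcal A\subseteq\mathbb R^G$ be the space of affine functions, and let $q=\dim\mathcal A\le n+1$. Fix $\psi\in\mathcal A$ that is injective on $G$. Write $k=k_1$, and put

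$$y_i=\tanh u^1_i\in\mathbb R^G,\qquad T_i=(1-y_i^2)\mathcal A.$$

The space $T_i$ has dimension $q$ and is spanned by the derivatives of $y_i$ with respect to the weights of unit $i$.

**Lemma 8** *If $|G|\ge2q+k+4$, then for almost all first layer weights:*

*(a) for each $i$, the vectors $1,\ y_i,\ \psi,\ \psi y_i$ are linearly independent modulo $T_i$;*

*(b) for $i\ne j$, the vectors $1,\ y_1,\ldots,y_k,\ 1-y_j^2$ are linearly independent modulo $T_i$.*

**Proof** By analyticity, one choice of weights for each assertion is enough.

(a) Take $u^1_i=t\psi/2$, with $t$ real. Then

$$\frac1{1-y_i^2}=\frac{e^{t\psi}+e^{-t\psi}+2}4,\qquad\frac{y_i}{1-y_i^2}=\frac{e^{t\psi}-e^{-t\psi}}4.$$

So it suffices to show that $e^{t\psi},\psi e^{t\psi},e^{-t\psi},\psi e^{-t\psi}$ are independent modulo $\mathcal A$ for some $t$.

Order $G$ by $\psi$. The linear functionals that vanish on $\mathcal A$ and are supported on the highest $q+2$ points form a space of dimension at least two. Choose two of them whose highest support points are different, with $\psi$-values $s_1$ and $s_2$. Similarly, choose two functionals supported on the lowest $q+2$ points whose lowest support points are different, with values $s_3$ and $s_4$.

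Apply the four functionals to the four vectors. The resulting determinant is an exponential sum in $t$. Expand it along the two columns containing $e^{t\psi}$. The first two supports lie entirely above the last two, so the largest exponent is $s_1+s_2-s_3-s_4$. Its coefficient is a nonzero multiple of $(s_1-s_2)(s_3-s_4)$. Hence the determinant is nonzero for large $t$.

(b) Fix unit $i$ as in (a). By Lemma 4(a), the curve $s\mapsto\tanh(\psi+s)$ spans $\mathbb R^G$. Modulo $T_i+\operatorname{span}(1,y_i)$ it is therefore not contained in a line through the origin. So at some $s$ its position and velocity are independent in the quotient. Take this point as $y_j$; the velocity is $1-y_j^2$. Choose each remaining $y_l$ on the same curve, outside the span of $T_i$ and the vectors already chosen. This is possible because $|G|\ge q+k+2$. □

**Proof of Theorem 2(b)** Take $G$ and $\phi$ from the proof of (a). (For $L=2$, take $G=A$ and apply Lemma 5 to $A$.) Since $W\ge n+k+2$, we have $|G|>3W\ge2q+k+4$. Since $k_2\geq k$, there is a ball in $\mathcal N$ on which the conclusions of Lemma 8 hold and the target's $k_2\times k$ matrix $(w^2_{gh})_{h\ge1}$ has rank $k$. We work on this ball. Identities between the weights and net inputs of the two networks extend from it to $\mathcal N$ by analyticity.

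Let $y'_1,\ldots,y'_k$ be the first layer outputs of the hypothesis on $G$. The equality of the second layer net inputs shows that each $y_i$ lies in $\operatorname{span}(1,y'_1,\ldots,y'_k)$. The vectors $1,y_1,\ldots,y_k$ are independent. So both lists are bases of the same space $V$, of dimension $k+1$.

Let $y'$ be one of the $y'_l$, and put $T'=(1-y'^2)\mathcal A$. Write

$$y'=\alpha_0+\sum_{i=1}^k\alpha_iy_i,$$

with analytic coefficients. Every derivative of $y'$ with respect to $\vartheta$ lies in $T'$. Differentiating with respect to the weights of target unit $i$ therefore gives $\alpha_iT_i\subseteq V+T'$.

Suppose $\alpha_i\alpha_j\ne0$ at some point, for distinct $i,j\geq 1$. Then $V+T'$, which has dimension at most $k+q+1$, contains $V+T_i+T_j$. By Lemma 8(b) the latter has dimension at least $k+q+2$, a contradiction. Since $y'$ is not a constant vector, exactly one $\alpha_i$ with $i\ge1$ is not identically zero.

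Now $y'=\alpha_0+\alpha_iy_i$. Wherever $\alpha_i\ne0$, differentiation gives

$$\operatorname{span}(1,y_i)+T_i\subseteq\operatorname{span}(1,y_i)+T'.$$

The left side has dimension $q+2$, so the two spaces are equal. The left side thus contains

$$\psi(1-y'^2)-\alpha_i^2\psi(1-y_i^2)=(1-\alpha_0^2-\alpha_i^2)\,\psi-2\alpha_0\alpha_i\,\psi y_i.$$

By Lemma 8(a), both coefficients vanish. So $\alpha_0=0$ and $\alpha_i=\pm1$.

After permuting and negating first layer units, we have $y'_i=y_i$ on $G$ for all $i$. The independence of $1,y_1,\ldots,y_k$ then shows that the second layer weights are equal. Finally, first layer net inputs are affine functions of $x$, so they agree on the affine hull of $G$. □

**Proof of Corollary 3** (i) By Theorem 2(a), the complement of an error set is the union of at most $3W$ points and a set $Z$. Here $Z$ is either empty or the set where the second layer net inputs of some $\theta''$ equal those of $\theta$.

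We count the sets $Z$ using the substitution of [BW96]. For a first layer unit of $\theta''$, put $z_h=e^{2w^1_{gh}}$. Its output is

$$\frac{z_0\prod_{h\ge1}z_h^{x_h+D}-\prod_{h\ge1}z_h^{D}}{z_0\prod_{h\ge1}z_h^{x_h+D}+\prod_{h\ge1}z_h^{D}}.$$

Clear these positive denominators, and sum the squares of the resulting $k_2$ equations. The condition $x\in Z$ becomes the vanishing of a polynomial in at most $W$ variables, of degree at most $2(k_1(2nD+1)+1)\le4DW$.

By [RBG01], $m$ polynomials of degree at most $\Delta$ in $W$ variables have at most $\binom{W+m\Delta}{W}$ zero patterns. So for $m\ge3W$, the error sets induce at most

$$\left((5eDm)^W+1\right)\left(\frac{em}{3W}\right)^{3W}$$

subsets of any $m$ points. This is less than $2^m$ for some $m=O(W\log(WD))$. The sample size bound follows from the bound of [BEHW89] for consistent hypotheses.

(ii) Apply Theorem 2(b) to a set of $m\ge7W$ points. Within this set, each agreement set consists of at most $6W$ points together with the points in the affine hull of at most $n+1\le W$ others. Moreover, the two networks agree on the whole of that hull. There are at most $(em/W)^{7W}$ ways to choose the two lists of points. Applying this to every subset of $X$ gives the bound on the VC-dimension.

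Now fix $\mu$. The set of $(\theta,x_1,\ldots,x_m)$ for which the conclusion of Theorem 2 fails with $X=\{x_1,\ldots,x_m\}$ is definable in the real exponential field, and so is a Borel set [Wil96]. By Fubini's theorem, for almost every $\theta$ the conclusion holds for every $m$ and almost every sample.

A consistent hypothesis then agrees with the target on a set that contains the whole sample and is specified as above by at most $7W$ sample points. As in the sample compression argument of [LW86], the probability that some such set has measure below $1-\epsilon$ is at most

$$(em/W)^{7W}(1-\epsilon)^{m-7W}.$$

This is at most $\delta$ for $m$ as stated.

(iii) The set $G$ in Theorem 2(b) contains more than half of $X$. A proper affine subspace contains at most half of $X$. So the affine hull of $G$ is $\mathbb R^n$, and $\theta''=\theta$. □

The threshold in Corollary 3(iii) is within a factor of six of the best possible. If $|X|<W$, then almost every $\theta$ lies on a manifold of positive dimension on which $F_X$ is constant, while its equivalence class is finite.

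The conclusions persist under sufficiently small errors in the labels. Fix a finite $X$. By the o-minimality of the real exponential field [Wil96, vdD98], the set of targets for which Theorem 2 fails has closure of measure zero. Also, outside a closed set of smaller dimension, $F_X(\mathbb R^W)$ is an embedded $C^1$ manifold of dimension $\rho(X)$. Near almost every $\theta$, the map $F_X$ is a submersion onto this manifold and so has a Lipschitz local section. Hence there are $C,\eta_0>0$, depending on $\theta$ and $X$, with the following property. Any hypothesis whose errors on $X$ are at most $\eta\le\eta_0$ agrees exactly on $X$ with a network whose weights are within $C\eta$ of $\theta$, and Theorem 2 applies to that network. We have no estimate for these constants.

The proof uses the equality of the two architectures, both in Lemma 5 and in (4), so it says nothing about hypotheses wider than the target. We do not know whether the condition $k_2\ge k_1$ can be removed from Theorem 2(b). The gap between $\Omega(W^2)$ and $O(W^4)$ for the VC-dimension of thresholded sigmoid networks is not affected by these results.

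## References

[Ax71] J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93(2):252–268, 1971.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the Association for Computing Machinery*, 36(4):929–965, 1989.

[BW96] P. L. Bartlett and R. C. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, 8(3):625–628, 1996.

[CC02] L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the American Mathematical Society*, 354(1):151–178, 2002.

[Edm65] J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B:73–77, 1965.

[Fef94] C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555, 1994.

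[GT26] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

[Hau92] D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100:78–150, 1992.

[Kir10] J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42(5):879–890, 2010.

[KM97] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54(1):169–176, 1997.

[KS97] P. Koiran and E. D. Sontag. Neural networks with quadratic VC dimension. *Journal of Computer and System Sciences*, 54(1):190–198, 1997.

[LW86] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[RBG01] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *Journal of the American Mathematical Society*, 14(3):717–735, 2001.

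[Son02] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

[Sus92] H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5(4):589–593, 1992.

[VB21] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376:107485, 2021.

[vdD98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[Wil96] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.
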